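# SHARP TRANSFER OF POSTERIOR REGRET CERTIFICATES ACROSS GP HYPERPARAMETERS, UNIFORMLY IN THE DESIGN SET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A regret certificate computed under one Gaussian-process model can fail under a nearby model. For RBF priors, the existing contrast-level transfer bound shifts the regret threshold, grows with the number of designs, and can charge $r\log(1/r)$ for a hyperparameter cell of radius $r$. We prove a multiplicative bound with no threshold shift and a local penalty linear in $r$. It is uniform over the tolerance and the design set, which may be a continuum. It allows a larger class of losses, separate channel parameters and unknown noise. With known noise, we also transfer the false-certification probability $F$ of any adaptive procedure. For $n$ point observations of $m$ channels in dimension $d$, the function $\log\log(e/F)$ is Lipschitz in the log hyperparameters with constant $O(\sqrt m(\log n/\log\log n)^{1+d/2})$. Calibration on a fixed net of polylogarithmic size therefore suffices for the whole family, including under optional stopping. Lower bounds show that the dependence on observation precision is optimal in the worst case.

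## 1 INTRODUCTION

A posterior regret certificate states that a recommendation is unlikely to be more than $\varepsilon$ worse than the best design. That probability, $p_\theta(\varepsilon)$, depends on the hyperparameter $\theta$. Comparing whole posterior laws is a poor way to control this dependence. For example, increasing the log amplitude by $r$ changes the prior on $N$ designs by at least $Nr^2$ in relative entropy, even if the designs almost coincide.

Anonymous (2027), called the source paper below, avoids this comparison by coupling the posteriors. For squared-norm losses and a cell of radius $r$ about $c$, its Theorem 1 gives
$$p_\theta(\varepsilon)\le p_c(\varepsilon-\eta)+\rho ,$$
where $\eta$ contains a term proportional to $r\log((N-1)/\rho)$. The explicit coefficients grow polynomially with the number of designs and the observation precision. Its Theorem 14 shows that, even with exact coefficients and the best $\rho$, the formula charges order $r\log(1/r)$ where the true change is of order $r$. The sharper certificates in that paper require two designs.

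We remove these losses in three steps. First, we bound the relative change of $p_\theta(\varepsilon)$ at the original threshold, for every history and design set. Second, we integrate this bound over adaptive histories, so that a procedure calibrated at finitely many fixed parameters is calibrated on a continuous family. Third, we prove matching lower bounds.

The proof expands the process about the recommendation. Low-degree terms are handled by a change of density. The remaining perturbation is very small, but a small perturbation could still move much probability across a threshold. The key observation is that it vanishes at least quadratically at the recommendation. Its effect on regret is therefore dominated by a small outward move of the $m$ responses at that one design, whatever the competitors and tolerance.

Throughout, the channels are independent RBF processes on a bounded domain, the noise is Gaussian, and the parameter family is compact. Statements about false certification assume a correctly specified model. Rates are for fixed input dimension.

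## 2 RELATED WORK

**Regret certification.** Wilson (2024) simulates the posterior regret event and budgets the error of repeated tests. The source paper adds continuous parameter cells and likelihood retention at a fixed terminal time. Tavory & Cohen (2026) give an anytime certificate for a finite, predeclared family of GP or RKHS envelopes, and leave continuous families open. Section 4 passes from finite to continuous families under an RBF prior. The sequential testing devices used there are established.

**Hyperparameter sensitivity.** Capone et al. (2022) bound prediction error under uncertain length scales. Wang (2026) compares Matérn posterior means and variances under adaptive sampling. Dupuis et al. (2015) bound event probabilities through relative entropy. The table summarizes the closest guarantees.

| Work | Controlled quantity | Dependence on designs | Parameter treatment |
|---|---|---|---|
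| Source paper | Posterior regret event | Grows with $N$ | Threshold shift; penalty can be $r\log(1/r)$ |
| Dupuis et al., applied to the posterior | Any event | Grows with $N$ | Locally linear in $r$ |
| Tavory & Cohen | False certification | Through the envelopes | Finite family |
| This paper | Posterior regret event and false certification | None on a fixed domain | Multiplicative; locally linear in $r$ |

**Gaussian comparison.** Chernozhukov et al. (2015) compare maxima of Gaussian vectors, and Götze et al. (2019) compare probabilities of balls. Squared-norm regret is a supremum of indefinite quadratic forms and falls in neither class.

**RBF information.** Loh & Lam (2000) and Xu & Stein (2017) exploit explicit factorizations of the RBF covariance on a grid. Qaqish et al. (2026) obtain sharp fixed-domain estimation rates for its parameters. The factorization and Fisher-information growth used in Appendix D belong to this literature. We rederive the cases needed and do not claim them as new.

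**Methods.** The Taylor basis is standard (Steinwart et al., 2006). So are likelihood-ratio derivatives (Glynn, 1990), their combination with pathwise derivatives (Fournié et al., 1999), and the study of Gaussian functionals along admissible shifts (Davydov et al., 1998). Our additions are the domination argument in Lemma 9 and the uniform transfer theorems it yields.

## 3 EVENT TRANSFER WITHOUT A THRESHOLD SHIFT

Let $X\subset[0,1]^d$ be nonempty. Any bounded design set can be rescaled to this case. The response is $h=m_0+g:X\to\mathbb R^m$, where $m_0$ is fixed and bounded. The channels of $g$ are independent centered Gaussian processes with
$$\operatorname{Cov}(g_i(x),g_i(x'))=a_i^2\exp\Big(-\sum_j\frac{(x_j-x_j')^2}{2\ell_{ij}^2}\Big).$$
We observe $y=Hh+\sigma\xi\in\mathbb R^n$, where $\xi$ is standard Gaussian and $H$ is a linear map of finitely many values of $h$. Write $|\cdot|$ for Euclidean norm and $\|H\|=\sup\{|Hg|:\sup_x|g(x)|\le1\}$. Point evaluations give $\|H\|\le\sqrt n$.

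The vector $\theta$ collects the logarithms of all $a_i$, $\ell_{ij}$ and $\sigma$. It ranges over a compact convex set $\Theta$, which may tie or fix coordinates. On $\Theta$, let $a_-\le a_i\le a_+$, $\ell_-\le\ell_{ij}\le\ell_+$ and $\sigma\ge\sigma_-$.

The loss is
$$f_h(x)=\psi(\omega(h(x))),\qquad \omega(v)=\max_{(w,\beta)\in\mathcal A}\{\langle w,v\rangle+\beta\},\tag{1}$$
where $\mathcal A\subset S^{m-1}\times\mathbb R$ is nonempty and compact, and $\psi:\mathbb R\to\mathbb R$ is convex and nondecreasing. The source paper's loss is the case $\omega(v)=|v|$, $\psi(t)=\max(t,0)^2/m$. Other cases are the ordinary scalar objective, the worst channel, and the distance to a compact convex target. For a recommendation $x_\star\in X$, put
$$R(h)=f_h(x_\star)-\inf_{x\in X}f_h(x),\qquad p_\theta(\varepsilon)=\Pr\nolimits_\theta(R>\varepsilon\mid y).$$

Say that the history has *size* $s$ if
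$$s\ge\max\{3,\ \sqrt m,\ a_+/a_-,\ a_+\|H\|/\sigma_-\}.\tag{2}$$
Set $\Delta=\max(\sqrt d,\ell_+)$, $\gamma_k=(\Delta/\ell_-)^k/\sqrt{k!}$ and $J_k=\binom{k+d}{d}$. Let $K\ge2$ be the least integer such that
$$\kappa:=\sum_{k>K}(2k+d)\sqrt{J_k}\,\gamma_k\le s^{-3}.\tag{3}$$
The sum is $\exp(-\tfrac12K\log K+O(K))$, so $K=O(\log s/\log\log s)$, with a constant depending only on $d,\ell_-,\ell_+$. Define
$$\Lambda=K+d+1,\qquad J=mJ_K,\qquad L(p)=\log(e/p).$$

The observed values enter through one number. With $C_\theta$ the prior covariance of $Hg$, let
$$B_\theta=\big|C_\theta^{1/2}(C_\theta+\sigma^2I)^{-1}(y-Hm_0)\big|,\qquad b_\theta=B_\theta+\frac{|y-Hm_0|}{\sigma s^2}.$$
Thus $B_\theta$ is the RKHS norm of the posterior mean of $g$.

**Theorem 1 (Uniform multiplicative event transfer).** *Fix any design set, history of size $s$, recommendation and tolerance $\varepsilon\ge0$. Then $p_\theta=p_\theta(\varepsilon)$ is Lipschitz on $\Theta$ and is either identically zero or everywhere positive. In the latter case, almost everywhere on each segment in $\Theta$ with direction $\|u\|_\infty\le1$,*
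$$|\partial_up_\theta|\le14\Lambda\,p_\theta\Big\{b_\theta\sqrt{L(p_\theta)}+\sqrt J\,L(p_\theta)\Big\}.\tag{4}$$
*For $c,\theta\in\Theta$ with $\|\theta-c\|_\infty\le r$, put $\Gamma_r=4(b_c+\sqrt J)(e^{4\Lambda r}-1)$. Then*
$$|\log L(p_\theta)-\log L(p_c)|\le\Gamma_r,\qquad\text{and hence}\qquad p_\theta\le p_c\,(e/p_c)^{\Gamma_r}.\tag{5}$$

*Proof.* Lemma 11 in Appendix B bounds $\limsup_{t\downarrow0}(p_{\theta+tu}-p_\theta)/t$ by the right side of (4), read as zero when $p_\theta=0$. Applied in both directions, it makes $p$ upper semicontinuous along each segment. The same lemma gives lower semicontinuity. A continuous function whose upper one-sided derivatives are bounded above in both directions is Lipschitz. The bound is uniform because $b_\theta$ is continuous on $\Theta$. This proves (4) wherever the derivative exists and $p>0$.

Since $L\ge1$, it follows that $|\partial_u\log L(p_\theta)|\le14\Lambda(b_\theta+\sqrt J)$ on any interval where $p>0$. So $p$ cannot tend to zero at an endpoint of such an interval, which proves the dichotomy. Lemma 8 gives $b_{c+tu}\le b_ce^{4\Lambda t}$, and integration proves the first part of (5). The second follows from $L(p_\theta)\ge e^{-\Gamma_r}L(p_c)\ge(1-\Gamma_r)L(p_c)$. □

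**What the transfer improves.** Bound (5) needs only the two anchor quantities $p_c$ and $b_c$. Its penalty is $O(r)$ in every instance of the source paper's model, including the instance where that paper's formula provably costs $r\log(1/r)$. Adding competitors or reducing $\varepsilon$ does not change $\Gamma_r$.

Relative entropy cannot give this uniformity. On $N$ distinct designs, at least $Nm-n$ independent linear functionals of $g$ are uncorrelated with $y$, and they remain so when all amplitudes are multiplied by $e^r$. The two posteriors therefore have relative entropy at least $(Nm-n)(e^{2r}-1-2r)/2$, which diverges with $N$.

A threshold shift lets us go beyond the class (1).

**Proposition 2 (Lipschitz composites).** *Let $f_h(x)=\phi(x,h(x))$, where each $\phi(x,\cdot)$ is 1-Lipschitz and regret is finite. Fix $\eta>0$ and require also $s\ge a_+/\eta$. Then (4) and (5) hold for $\tilde p_\theta=\mathbb E_\theta[\min\{1,e^{(R-\varepsilon)/\eta}\}\mid y]$. For $0<\rho<1$,*
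$$p_\theta(\varepsilon)\le\tilde p_\theta\le p_\theta(\varepsilon-\eta\log(1/\rho))+\rho .$$

The shift is chosen independently of $r$, and shrinking it costs only powers of $\log(1/\eta)$ in the local slope. Appendix B gives the proof.

## 4 CERTIFICATION BY ADAPTIVE PROCEDURES

Now let $\sigma$ be known, and draw $h$ once from the prior with parameter $\theta$. A *procedure of size $s$* chooses each observation map from an independent seed and the past observations, and each observation has fresh noise. At a stopping time it outputs a recommendation, a tolerance $\varepsilon\ge0$, and a decision whether to certify. On every history, it takes at most $s^2$ scalar observations and their stacked map satisfies (2).

The seed includes any simulation randomness. The rules do not depend on the true parameter, although they may fit one. We assume that $X$, $m_0$ and all rules are Borel. A budget of $n\ge m$ scalar point evaluations allows $s=O(\sqrt n)$. Let
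$$F(\theta)=\Pr\nolimits_\theta(\text{certificate issued and }R>\varepsilon).$$

**Theorem 3 (Transfer of false certification).** *For every procedure of size $s$, either $F\equiv0$, or $F>0$ and, for all $c,\theta\in\Theta$,*
$$|\log L(F(\theta))-\log L(F(c))|\le\Gamma\|\theta-c\|_\infty,$$
*where*
$$\Gamma=132\Lambda\sqrt J=O\Big(\sqrt m\Big(\frac{\log s}{\log\log s}\Big)^{1+d/2}\Big).$$

Appendix C gives the proof. The constant $\Gamma$ is known before the experiment.

**Corollary 4 (A fixed net suffices).** *Let $0<\alpha<1$ and $0<\vartheta\le1$. Let $\mathcal N\subset\Theta$ be a net of $\ell_\infty$-radius $\vartheta/(\Gamma L(\alpha))$. If a procedure of size $s$ has $F\le\alpha$ on $\mathcal N$, then $F\le e^\vartheta\alpha$ on $\Theta$.*

*Proof.* Suppose $F>0$. Comparison with the nearest net point gives $L(F(\theta))\ge L(\alpha)e^{-\vartheta/L(\alpha)}\ge L(\alpha)-\vartheta$. □

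For the source paper's two-parameter family, the net needs only
$$O\big(m(\log s/\log\log s)^{d+2}L(\alpha)^2/\vartheta^2\big)$$
points, regardless of the design set and tolerance.

**A sequential certificate.** Write $\alpha=\alpha_0+\delta_{\rm ret}+\sum_j\beta_j$. At step $j$, retain the points of $\mathcal N$ whose likelihood is at least $\delta_{\rm ret}$ times the average over $\mathcal N$. For each, use fresh simulation to bound its current posterior regret probability from above, with conditional error at most $\beta_j$. Certify at the first step within the budget at which all retained bounds are at most $\alpha_0$.

Suppose the truth lies in $\mathcal N$. The average likelihood divided by the true likelihood is a nonnegative martingale of mean one. By Ville's (1939) inequality, the truth is ever discarded with probability at most $\delta_{\rm ret}$. Its simulation bound ever fails with probability at most $\sum_j\beta_j$. Outside these two events, the true posterior risk at certification is at most $\alpha_0$. Conditioning at each possible stopping step gives $F\le\alpha$ on $\mathcal N$.

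Corollary 4 now gives $F\le e^\vartheta\alpha$ on all of $\Theta$. Unlike the source paper's Theorem 2, this rule permits early stopping and needs neither cell envelopes nor a shifted threshold.

## 5 INTRINSIC SENSITIVITY AND SHARPNESS

Both theorems retain a slow dependence on observation precision. This dependence is necessary even in the source paper's model.

**Theorem 5 (Matching lower bounds).** *Take the squared-norm loss, known noise, and a rectangle $\Theta$ of shared parameters $(\log a,\lambda)$, where $\lambda=\log\ell$ ranges over a nondegenerate interval. There are $c_0,s_0>0$, depending only on $d$ and $\Theta$, such that the following hold for $s\ge\max(s_0,m)$.*

*(i) For every $b>0$ there are a finite design set, prior mean, history of size $s$, recommendation, tolerance and $c\in\Theta$ with $b_c\le b$, $p_c\in[1/3,2/3]$ and*
$$|\partial_\lambda p_c|\ge c_0\,b\,\frac{\log s}{\log\log s}.$$

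*(ii) There are a finite design set, prior mean, procedure of size $s$ and $c\in\Theta$ with*
$$|\partial_\lambda F(c)|\ge c_0\sqrt m\Big(\frac{\log s}{\log\log s}\Big)^{1+d/2}.$$

Appendix D gives the constructions. Part (i) matches (4) up to a constant when $b\ge\sqrt J$. Since $FL(F)\le1$, part (ii) shows that $\Gamma$ has the optimal order in both $s$ and $m$.

The factor $pL(p)$ in (4) is also needed. With no data, zero mean, two designs and the scalar loss, $p$ is a Gaussian tail, and $\partial_{\log a}p\sim2p\log(1/p)$ as $\varepsilon\to\infty$.

## 6 DISCUSSION AND LIMITATIONS

For RBF priors, the sensitivity of a regret certificate is controlled by the number of Taylor degrees that the observations can resolve. The number of competitors and the size of the tolerance play no part.

**Constants and sharpness.** The constants are explicit but conservative, and $J$ grows quickly with $d$. We claim no numerical advantage over the source paper's specialized two-design certificates. The lower bounds use constructed means and observations, so typical runs may be less sensitive. The optimal constant in (4) for $b_\theta\ll\sqrt J$ remains open, and we do not prove that the net size in Corollary 4 is minimal.

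**Model assumptions.** The proof uses the factorial decay of RBF Taylor coefficients and does not cover Matérn kernels or misspecification. Theorem 3 allows any stopping time within a fixed budget. Unknown noise is covered only at the posterior level.

## A TAYLOR COORDINATES AND POSTERIOR CONTROLS

Write $\|V\|_q=(\mathbb E|V|^q)^{1/q}$. Gaussian hypercontractivity states that a polynomial $V$ of degree at most $j$ in jointly Gaussian variables satisfies $\|V\|_q\le(q-1)^{j/2}\|V\|_2$ for $q\ge2$ (Janson, 1997, Theorem 5.10). With Minkowski's inequality, it gives $\|V\|_q\le\sqrt q\|V\|_2$ for centered Gaussian vectors.

If $0\le U\le1$ and $\mathbb EU=p>0$, Hölder's inequality with $q=2L(p)$ gives
$$\mathbb E[U|V|]\le p^{1-1/q}\|V\|_q\le\sqrt e\,p\,\|V\|_{2L(p)}.\tag{6}$$

### A.1 The parameter generator

Fix an origin $o\in[0,1]^d$ and a direction $u=(u_i,u_{ij},u_\sigma)$ with $\|u\|_\infty\le1$. For multi-indices $\nu$, of degree $|\nu|=\sum_j\nu_j$, define
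$$\varphi_{i,\nu}(x)=a_i\varrho_i(x)\prod_j\frac{((x_j-o_j)/\ell_{ij})^{\nu_j}}{\sqrt{\nu_j!}},\qquad \varrho_i(x)=\exp\Big(-\sum_j\frac{(x_j-o_j)^2}{2\ell_{ij}^2}\Big).$$
Then $\varrho_i(x)\le\bar\varrho(x):=e^{-|x-o|^2/(2\ell_+^2)}$. Put $(\Psi_\theta z)_i=\sum_\nu z_{i,\nu}\varphi_{i,\nu}$. Expanding the exponential in the kernel shows that $\Psi_\theta z$ has the prior law of $g$ when the $z_{i,\nu}$ are independent standard normals.

Let $z_k$ be the block of coefficients of degree $k$, over all channels. Its dimension is at most $mJ_k$. Let $P$ project onto degrees at most $K$, so that $P$ has rank $J$, and let $Q=I-P$. Cauchy–Schwarz and the multinomial theorem give
$$|\Psi_\theta z(x)|\le a_+\sum_k\gamma_k\,(|x-o|/\Delta)^k\,|z_k|.\tag{7}$$
Almost surely $|z_k|$ grows at most polynomially. The series and their parameter derivatives therefore converge uniformly.

**Lemma 6 (Generator bounds).** *There is a linear map $G$ on coefficient sequences, independent of $\theta$, with $\partial_u\Psi_\theta=\Psi_\theta G$. Put*
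$$M=PG,\qquad A(z)=\sum_{k>K}\gamma_k|(Gz)_k|,\qquad T=H\Psi_\theta/\sigma,\qquad T_1=TQG.$$

*(a) $M=PGP$ and $\|M\|_{\rm op}\le2K+d$.*

*(b) $A(z)$ does not depend on $z_0$, and $|\Psi_\theta QGz(x)|\le a_+A(z)\min\{1,3(1-\bar\varrho(x))\}$.*

*(c) If $z$ is Gaussian with mean $\zeta\in\ell^2$ and covariance at most $I$, then $\|A(z)\|_q\le\kappa(|\zeta|+\sqrt{qm})$ for $q\ge2$.*

*(d) $\|T\|_{\rm op}\le s$. Both $TQ$ and $T_1$ have operator norm at most $s^{-2}$ and Hilbert–Schmidt norm at most $s^{-2}\sqrt m$.*

*Proof.* With $\mathbf e_j$ the coordinate vectors, differentiation gives
$$(Gz)_{i,\nu}=\Big(u_i-\sum_ju_{ij}\nu_j\Big)z_{i,\nu}+\sum_ju_{ij}\sqrt{\nu_j(\nu_j-1)}\,z_{i,\nu-2\mathbf e_j}.$$
The diagonal block in degree $k$ has norm at most $k+1$. The block from degree $k-2$ to degree $k$ has absolute row sums at most $k$ and column sums at most $k-2+2d$. By the Schur test, its norm is at most $k+d-1$. This proves (a) and
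$$|(Gz)_k|\le(k+1)|z_k|+(k+d-1)|z_{k-2}|.\tag{8}$$

As $K\ge2$, the block $z_0$ does not occur in $A$. The inequality $1-e^{-t}\ge t/(1+t)$ gives $1-\bar\varrho(x)\ge|x-o|^2/(3\Delta^2)$, so (7) proves (b). Part (c) follows from (8) and $\|z_k\|_q\le|\zeta|+\sqrt{qmJ_k}$.

Since $\sum_\nu\varphi_{i,\nu}^2=a_i^2$, we have $\|T\|_{\rm op}\le s$. Also, by (7),
$$|T_1z|\le sA(z),\qquad |TQz|\le s\sum_{k>K}\gamma_k|z_k|.\tag{9}$$
For $z\in\ell^2$, both are at most $s\kappa|z|$. For standard Gaussian $z$, both have $L^2$ norm at most $s\kappa\sqrt m$. Now (3) proves (d). □

### A.2 The posterior score

Put $\tilde y=(y-Hm_0)/\sigma$. The posterior of $z$ is Gaussian, with covariance $\Sigma=(I+T^*T)^{-1}$ and mean $\zeta=T^*\bar\xi$, where
$$\bar\xi=\tilde y-T\zeta=(I+TT^*)^{-1}\tilde y.$$
Thus $\Sigma\preceq I$, $T\Sigma T^*\preceq I$ and $|\bar\xi|\le|\tilde y|$. For every choice of origin, $|\zeta|=B_\theta\le|\tilde y|/2$. Define
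$$S=\langle z,Mz\rangle-\operatorname{tr}M+\langle\tilde y-Tz,T_1z\rangle+u_\sigma|\tilde y-Tz|^2.\tag{10}$$

**Lemma 7 (Score moments).** *Under the posterior, for $q\ge2$,*
$$\|S-\mathbb ES\|_q\le(4K+2d+3)(\sqrt q\,b_\theta+q\sqrt J).$$

*Proof.* Write $z=\zeta+\tilde z$. The three random terms of (10) have linear parts
$$\langle(M+M^*)\zeta,\tilde z\rangle,\qquad\langle\bar\xi,T_1\tilde z\rangle-\langle T\tilde z,T_1\zeta\rangle,\qquad-2u_\sigma\langle\zeta,\tilde z\rangle .$$
Their standard deviations are at most $2\|M\|_{\rm op}B_\theta$, $s^{-2}(|\tilde y|+B_\theta)\le b_\theta$, and $2B_\theta$.

The quadratic parts are $\langle\tilde z,M\tilde z\rangle$, $-\langle T\tilde z,T_1\tilde z\rangle$ and $u_\sigma|T\tilde z|^2$. A form $\langle\tilde z,D\tilde z\rangle$ has standard deviation at most $\sqrt2\|\Sigma^{1/2}D\Sigma^{1/2}\|_{\rm HS}$. For the first two forms, this is at most $\sqrt{2J}\|M\|_{\rm op}$ and $\sqrt2\|T_1\|_{\rm HS}\le\sqrt J$.

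For the third, let $\tau_1\ge\tau_2\ge\cdots$ be the squared singular values of $T$. Since $TP$ has rank at most $J$, best low-rank approximation gives $\sum_{i>J}\tau_i\le\|TQ\|_{\rm HS}^2$. Hence
$$\|T\Sigma T^*\|_{\rm HS}^2\le\sum_i\frac{\tau_i}{1+\tau_i}\le J+\|TQ\|_{\rm HS}^2\le2J,$$
and the standard deviation is at most $2\sqrt J$. Apply hypercontractivity to the linear and centered quadratic parts separately, and add. □

**Lemma 8 (Variation of the data term).** *Along a segment in $\Theta$, $b_{\theta+tu}\le b_\theta e^{4\Lambda t}$ for $t\ge0$.*

*Proof.* We have $\partial_uT=TM+T_1-u_\sigma T$ and $\partial_u\tilde y=-u_\sigma\tilde y$. Differentiating $\zeta=T^*(\tilde y-T\zeta)$ gives
$$\partial_u\zeta=\Sigma\big(M^*\zeta+T_1^*\bar\xi-2u_\sigma\zeta-T^*TM\zeta-T^*T_1\zeta\big).$$
The operators $\Sigma$, $\Sigma T^*$ and $\Sigma T^*T$ are contractions. So $|\partial_u\zeta|\le(4K+2d+3)B_\theta+s^{-2}|\tilde y|$. Therefore $|\partial_ub_\theta|\le4\Lambda b_\theta$ almost everywhere, and Grönwall's inequality applies. □

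## B THE REGRET EVENT

In this appendix the origin is $o=x_\star$. The symbols $\Pr$ and $\mathbb E$ refer to the posterior at $\theta$.

### B.1 Domination by a move at the recommendation

Let $w(v)$ be the slope of the lexicographically first maximizer in (1). This is a Borel unit vector. The function $\omega$ is 1-Lipschitz, and $\omega(v+\delta w(v))=\omega(v)+\delta$ for $\delta\ge0$. Adding the optimality inequalities at $v$ and $v'$ gives
$$\langle w(v)-w(v'),v-v'\rangle\ge0.\tag{11}$$
Define $h^\delta$ by $h_i^\delta(x)=h_i(x)+\delta\varrho_i(x)\,w_i(h(x_\star))$.

**Lemma 9 (Regret domination).** *Suppose $|h'(x)-h(x)|\le\delta(1-\bar\varrho(x))$ on $X$. If $R(h')>\varepsilon\ge0$, then $R(h^\delta)>\varepsilon$.*

*Proof.* The hypothesis forces $h'(x_\star)=h(x_\star)$. Choose $x$ such that $\psi(t_1)-\psi(t_2)>\varepsilon$, where $t_1=\omega(h(x_\star))$ and $t_2=\omega(h'(x))$. Monotonicity of $\psi$ gives $t_1>t_2$. We have $\omega(h^\delta(x_\star))=t_1+\delta$, and
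$$|h^\delta(x)-h'(x)|\le\delta\bar\varrho(x)+\delta(1-\bar\varrho(x))=\delta .$$
Hence $\omega(h^\delta(x))\le t_2+\delta$. By monotonicity and convexity,
$$R(h^\delta)\ge\psi(t_1+\delta)-\psi(t_2+\delta)\ge\psi(t_1)-\psi(t_2)>\varepsilon.\qquad\square$$

**Lemma 10 (Cost of the move).** *There is a centered Gaussian vector $V$ with $\|V\|_q\le\sqrt{2qm}\,s/a_+$ for $q\ge2$ such that, for every measurable function $\delta\ge0$ of $(z_k)_{k\ge1}$,*
$$\Pr(R(h^\delta)>\varepsilon)\le\mathbb E\big[\mathbf 1\{R(h)>\varepsilon\}e^{\delta|V|}\big].$$

*Proof.* Condition on $(z_k)_{k\ge1}$. Since $\varphi_{i,0}=a_i\varrho_i$, the path is then an affine function of $v=h(x_\star)$. Passing to $h^\delta$ replaces $v$ by $\Phi(v)=v+\delta w(v)$.

The conditional density of $v$ is $e^{-U(v)}$, where $U$ is a convex quadratic. Its Hessian does not depend on the conditioning and is at most
$$(a_-^{-2}+\|H\|^2/\sigma^2)I\preceq2s^2a_+^{-2}I.$$
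The vector $V=\nabla U(v)$ is centered Gaussian with that Hessian as covariance. This gives the moment bound.

By (11), $|\Phi(v)-\Phi(v')|\ge|v-v'|$. The inverse of $\Phi$ on its image is thus 1-Lipschitz and cannot increase Lebesgue outer measure. So $\int\chi\circ\Phi\le\int\chi$ for every Borel $\chi\ge0$. Convexity of $U$ gives
$$e^{-U(v)}\le\exp\{-U(\Phi(v))+\delta|\nabla U(\Phi(v))|\}.$$
Take $\chi=\mathbf 1\{R>\varepsilon\}e^{-U+\delta|\nabla U|}$, then average over the conditioning. □

### B.2 The derivative bound

**Lemma 11 (One-sided sensitivity).** *Suppose $\theta+tu\in\Theta$ for small $t\ge0$. Then $\liminf_{t\downarrow0}p_{\theta+tu}\ge p_\theta$. Moreover, $\limsup_{t\downarrow0}(p_{\theta+tu}-p_\theta)/t$ is at most the right side of (4), read as zero if $p_\theta=0$.*

*Proof.* **Change of density.** Put $g_t=\Psi_{\theta+tu}e^{-tM}z$. The map $e^{-tM}$ changes only the $J$ coordinates $Pz$. By a finite-dimensional change of variables, the posterior of $g$ at $\theta+tu$ is the law of $g_t$ when the standard law of $z$ is weighted in proportion to
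$$W_t=\exp\Big\{-t\operatorname{tr}M+\frac{|Pz|^2-|e^{-tM}Pz|^2}{2}-\frac{|y-Hm_0-Hg_t|^2}{2\sigma^2e^{2tu_\sigma}}\Big\}.$$
Since $G-M=QG$,
$$\partial_tg_t=\Psi_{\theta+tu}QGe^{-tM}z.\tag{12}$$
Consequently $\partial_t\log W_t|_{t=0}=S$.

For small $t$, (7) and (8) bound $|\partial_tW_t|$ by $e^{|Pz|^2/8}$ times a fixed random variable with all moments. This bound is integrable under the standard law, so $W_t=W_0(1+tS)+o(t)$ in $L^1$. With $E_t=\{R(m_0+g_t)>\varepsilon\}$, normalization yields
$$p_{\theta+tu}=\Pr(E_t)+t\,\mathbb E[\mathbf 1_{E_t}(S-\mathbb ES)]+o(t).\tag{13}$$
The set $\{R>\varepsilon\}$ is open in the uniform norm. Fatou's lemma therefore gives the first assertion.

**The remaining perturbation.** As $A$ is a seminorm, $A(e^{-tM}z)\le A(z)+Ct|Pz|$ for small $t$ and some constant $C$. The event $Ct|Pz|>\sqrt t$ has probability $o(t)$. Outside it, (12) and Lemma 6(b) give
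$$|g_t(x)-g_0(x)|\le\delta_t(1-\bar\varrho(x)),\qquad\delta_t=3a_+t\,(A(z)+\sqrt t).\tag{14}$$
The variable $\delta_t$ does not depend on $z_0$. Lemmas 9 and 10 imply
$$\Pr(E_t)\le\mathbb E[\mathbf 1_{E_0}e^{\delta_t|V|}]+o(t)=p_\theta+3a_+t\,\mathbb E[\mathbf 1_{E_0}A|V|]+o(t).\tag{15}$$
The expansion is valid because $(A+1)|V|$ has $L^q$ norms $O(q)$, and hence an exponential moment.

**Combination.** By Hölder's inequality, the expectation in (13) is at most $\Pr(E_t)^{1-1/q}\|S-\mathbb ES\|_q$. The law of $V$ given $(z_k)_{k\ge1}$ is fixed, so $V$ and $A$ are independent. Hence, for $q\ge2$,
$$\limsup_{t\downarrow0}\frac{p_{\theta+tu}-p_\theta}{t}\le p_\theta^{1-1/q}\big\{3a_+\|A\|_q\|V\|_q+\|S-\mathbb ES\|_q\big\}.$$
By Lemmas 6(c) and 10, the first term in braces is at most
$$3\sqrt2\,\kappa s\sqrt m\,(\sqrt q\,B_\theta+q\sqrt m)\le2(\sqrt q\,b_\theta+q\sqrt J).\tag{16}$$
Lemma 7 and $4K+2d+5\le4\Lambda$ bound the whole brace by $4\Lambda(\sqrt q\,b_\theta+q\sqrt J)$. If $p_\theta=0$, take $q=2$. Otherwise take $q=2L(p_\theta)$ as in (6), and use $8\sqrt e<14$. □

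*Proof of Proposition 2.* Let $\chi(h)=\min\{1,e^{(R(h)-\varepsilon)/\eta}\}$, a continuous function of $h$. Regret is 2-Lipschitz in the uniform norm. So (14) implies $\chi(m_0+g_t)\le\chi(m_0+g_0)e^{2\delta_t/\eta}$.

Repeat the preceding proof with $\chi$ in place of the indicator, using this inequality in place of Lemmas 9 and 10. The first term in braces becomes $6a_+\|A\|_q/\eta\le6s^{-2}(B_\theta+\sqrt{qm})$. This is at most the right side of (16). The proof of Theorem 1 then applies unchanged. Finally, take expectations in
$$\mathbf 1\{R>\varepsilon\}\le\chi\le\mathbf 1\{R>\varepsilon-\eta\log(1/\rho)\}+\rho.\qquad\square$$

## C PROOF OF THE ADAPTIVE TRANSFER THEOREM

Pad the experiment with zero observation rows after stopping. The history $Z=(\text{seed},y)$ then has fixed length $n\le s^2$. Given the seed and $h$, the density of $y$ is the product of the successive noise densities. At each realized history, this equals the likelihood for the fixed stacked map $H$. Thus the posterior is that of Section 3, as in the source paper's Lemma 9.

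Let $\mathcal L_\theta(Z)$ be the marginal density of $y$ given the seed. In this appendix, expectations and norms refer to the joint law at $\theta$.

**Moment bounds.** Use Taylor coordinates with the fixed origin $o=0$. Then $z$ is standard Gaussian, and $\tilde y-Tz$ is the standard noise vector $\xi$. The change of density in Lemma 11 holds for any origin. Since $u_\sigma=0$, it gives $\partial_u\log\mathcal L_\theta=\mathbb E[S\mid Z]$. The bounds (9) hold on every history. Conditional Jensen, hypercontractivity and Hölder's inequality give, for $q\ge2$,
$$\|\partial_u\log\mathcal L_\theta\|_q\le q\sqrt{2J}\,\|M\|_{\rm op}+s\|\xi\|_{2q}\|A\|_{2q}\le3q\Lambda\sqrt J.\tag{17}$$

Next, $P\zeta=\mathbb E[Pz\mid Z]$ and $|Q\zeta|=|(TQ)^*\bar\xi|\le s^{-2}|\tilde y|$. From $\tilde y=\xi+TPz+TQz$ we obtain
$$\|\tilde y\|_q\le\sqrt q\,(s+s\sqrt J+s^{-2}\sqrt m)\le3s\sqrt{qJ}.$$
Since $s\ge3$,
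$$\|b_\theta\|_q\le\sqrt{qJ}+2s^{-2}\|\tilde y\|_q\le3\sqrt{qJ}.\tag{18}$$

**Integration over histories.** Put $U=\mathbf 1\{\text{certify}\}\,p_\theta(\varepsilon\mid Z)$, so that $F=F(\theta)=\mathbb EU$. By (4), almost everywhere along a segment,
$$\frac{|\partial_u(U\mathcal L_\theta)|}{\mathcal L_\theta}\le14\Lambda\,U\big\{b_\theta\sqrt{L(U)}+\sqrt J\,L(U)\big\}+U|\partial_u\log\mathcal L_\theta|.\tag{19}$$
The right side is read as zero where $U=0$, so its mean is zero if $F=0$. Otherwise write $L=L(F)$.

Concavity of $p\mapsto pL(p)$ gives $\mathbb E[UL(U)]\le FL$. By (6) and (18),
$$\mathbb E[Ub_\theta^2]\le\sqrt e\,F\|b_\theta\|_{4L}^2\le36\sqrt e\,FLJ.$$
Cauchy–Schwarz then gives $\mathbb E[Ub_\theta\sqrt{L(U)}]\le6e^{1/4}\sqrt J\,FL$. By (6) and (17), the last term of (19) has mean at most $6\sqrt e\,\Lambda\sqrt J\,FL$. As
$$14(6e^{1/4}+1)+6\sqrt e<132,$$
the right side of (19) has mean at most $\Gamma FL(F)$.

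For each history, $U\mathcal L_\theta$ is absolutely continuous along segments. Tonelli's theorem yields
$$|F(c+tu)-F(c)|\le\Gamma\int_0^tF(c+t'u)\,L(F(c+t'u))\,dt'.$$
So $F$ is Lipschitz and $|\partial_uF|\le\Gamma FL(F)$ almost everywhere. The dichotomy and the bound on $\log L(F)$ follow as in the proof of Theorem 1. □

## D PROOFS OF THE LOWER BOUNDS

### D.1 A grid factorization

Fix an admissible amplitude $a$, and put
$$k=\Big\lfloor\frac{\log s}{2d\log\log s}\Big\rfloor,\qquad\tau=k^{-dk}.$$
All asymptotics below are as $s\to\infty$, uniformly in $m$ and in the admissible $\ell$.

Let $Y_0,\dots,Y_k$ be a unit-amplitude RBF process at $0,1/k,\dots,1$, with covariance matrix $\mathsf C$. Set $q=e^{1/(k\ell)^2}$. The variables $Y_i'=q^{i^2/2}Y_i$ have covariances $q^{ij}$. Write $\prod_{l<j}(t-q^l)=\sum_ic_it^i$. Then $\sum_ic_iY_i'$ is uncorrelated with $Y_0',\dots,Y_{j-1}'$ and has variance $\prod_{l<j}(q^j-q^l)$.

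Dividing by $q^{j^2/2}$ gives the residual of $Y_j$ given its predecessors. Its variance is
$$v_j=\prod_{i=1}^j\big(1-e^{-i/(k\ell)^2}\big).$$
Since $i/(k\ell)^2\to0$ uniformly for $i\le k$,
$$\partial_\lambda\log v_j=-(2+o(1))j,\qquad v_j\ge v_k\ge e^{-k\log k-O(k)}.\tag{20}$$

The coefficient vector $\beta_j$ of this residual has norm at most $\prod_{l<j}(1+q^l)\le2^ke^{1/(2\ell^2)}$. The residuals are uncorrelated, so $\mathsf C^{-1}=\sum_j\beta_j\beta_j^*/v_j$. Hence $\|\mathsf C^{-1}\|_{\rm op}\le e^{k\log k+O(k)}$, and
$$\tau^2I\preceq o(1)\,\mathsf C,\qquad\tau^2I\preceq o(1)\,\mathsf C^{\otimes d}.\tag{21}$$

Both constructions use point evaluations at no more than $(k+1)^d$ designs, with weights at most $\sigma/\tau$. A weight $\sigma/\tau$ amounts to noise variance $\tau^2$. As $\tau^{-1}\le\sqrt s$, we have $\|H\|/\sigma\le(k+1)^{d/2}\sqrt s$. Thus (2) holds for large $s$.

### D.2 Proof of Theorem 5(i)

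Use the designs $x_j=(j/k,0,\dots,0)$ for $0\le j\le k$. Observe the first channel at $x_0,\dots,x_{k-1}$ with noise variance $\tau^2$, and let the centered observed values be zero. Let $v(\lambda)$ be the resulting variance of $g_1(x_k)$.

By (21) and monotonicity of Schur complements, $v(\lambda)=(1+o(1))a^2v_k$. Integrate (20) across the length-scale interval and apply the mean value theorem to $\log v$. For large $s$, this gives $c\in\Theta$ at which $|\partial_\lambda\log v|\ge k$. Write $\bar v$ for the value of $v$ there.

Now observe $g_1(x_k)$ with noise variance $\bar v\ge\tau^2$ and observed value $b\sqrt{\bar v}$. Then $|\tilde y|=b$, so $b_c\le b/2+b/s^2\le b$. The posterior of $g_1(x_k)$ is
$$N\Big(\frac{b\sqrt{\bar v}\,v}{v+\bar v},\ \frac{v\bar v}{v+\bar v}\Big).$$
Put $t_0=b\sqrt{\bar v}/2$. At $c$, the event $\{g_1(x_k)>t_0\}$ has probability $1/2$. Its $\lambda$-derivative there has absolute value
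$$\frac{b\,|\partial_\lambda\log v|}{4\sqrt\pi}\ge\frac{bk}{4\sqrt\pi}.$$

Recommend $x_k$. Set $m_0(x_k)=\mu\mathbf e_1$, $m_0=0$ elsewhere, and $\varepsilon=(\mu^2+2\mu t_0)/m$, keeping $y-Hm_0$ fixed. As $\mu\to\infty$, the regret indicator converges almost surely to $\mathbf 1\{g_1(x_k)>t_0\}$.

The posterior of $g$ on the design set is a nonsingular Gaussian law that does not depend on $\mu$. The derivative of an event probability is the mean of its indicator times the integrable score of this law. By dominated convergence, both the probability and its derivative converge. A sufficiently large $\mu$ proves (i). □

### D.3 Proof of Theorem 5(ii)

Observe all channels on $\{0,1/k,\dots,1\}^d$ with noise variance $\tau^2$. This uses $n=m(k+1)^d\le s^2$ scalar observations. After centering and removing the weights, their covariance is
$$\mathsf V=a^2I_m\otimes\mathsf C^{\otimes d}+\tau^2I.$$
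By (21),
$$\log\det\mathsf V=n\log a^2+md(k+1)^{d-1}\sum_{j=0}^k\log v_j+o(n).$$
By (20), the middle term has derivative $-(1+o(1))dkn$. Comparing the endpoints of the length-scale interval and using the mean value theorem gives $c$ with $|\partial_\lambda\log\det\mathsf V|\ge kn/2$.

Let $S_y$ be the $\lambda$-score of the data at $c$. It is a centered Gaussian quadratic form. By Cauchy–Schwarz applied to the real eigenvalues of $\mathsf V^{-1}\partial_\lambda\mathsf V$,
$$\|S_y\|_2^2=\tfrac12\operatorname{tr}\big[(\mathsf V^{-1}\partial_\lambda\mathsf V)^2\big]\ge\frac{(\partial_\lambda\log\det\mathsf V)^2}{2n}\ge\frac{k^2n}{8}.$$
Hypercontractivity gives $\|S_y\|_4\le3\|S_y\|_2$. Together with $\|S_y\|_2\le\|S_y\|_1^{1/3}\|S_y\|_4^{2/3}$, this yields $\|S_y\|_1\ge\|S_y\|_2/9$.

Let the procedure recommend the origin with $\varepsilon=1$, and certify exactly when $S_y>0$. Set $m_0(0)=\mu\mathbf e_1$ and $m_0=0$ elsewhere. If $S_g$ is the prior score of $g$ on the grid, then
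$$\partial_\lambda F(c)=\mathbb E_c[\mathbf 1\{S_y>0\}\mathbf 1\{R>1\}S_g],\qquad\mathbb E_c[S_g\mid y]=S_y.$$
As $\mu\to\infty$, $\mathbf 1\{R>1\}\to1$ almost surely. Dominated convergence gives
$$\partial_\lambda F(c)\to\mathbb E_c[S_y\mathbf 1\{S_y>0\}]=\tfrac12\|S_y\|_1\ge\frac{\sqrt m\,k^{1+d/2}}{18\sqrt8}.$$
A sufficiently large $\mu$ proves (ii). □
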